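# Probabilistic ODE Solvers with Runge-Kutta Means of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression with a diffuse integrated Wiener prior, run on gradients evaluated at its own posterior mean, defines an explicit Runge-Kutta method. Schober, Duvenaud and Hennig obtained methods of orders one to three from such priors and asked how to go further. Order four was added later. We determine the attainable order for every prior in this family. With evaluation times inside the step, the largest order is two for the once-integrated Wiener process and four for the twice-integrated one. Every Wiener process integrated three or more times attains *every* order. Only the evaluation times are tuned: all observations are noise-free, all evaluations are made at the posterior mean, and the output is a proper Gaussian process. A second construction reaches every order with as many stages as integrations, and bounds that number explicitly.

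## 1 Introduction

A probabilistic solver for an initial value problem (IVP) reports a distribution over solutions, so that numerical error can be carried into later computations. Solvers based on Gaussian process (GP) regression go back to Skilling [1] and were developed in [2, 3]. Ideally, their mean should be as accurate as a classical method.

Schober, Duvenaud and Hennig [4] achieved this for low orders. For $q=1,2,3$, a diffuse limit of the $q$-times integrated Wiener prior yields the $q$-stage Runge-Kutta (RK) methods of order $q$. They called these solvers *Gauss-Markov-Runge-Kutta* (GMRK) methods. At order three, most members of the family need one evaluation away from the posterior mean, and higher orders were left open. Schober, Särkkä and Hennig [5, Appendix B] later added a four-stage formula of order four. To our knowledge, no GMRK method of higher order is known.

The existing high-order results concern other algorithms. Some solvers reproduce multistep methods [5, 6], and others add random perturbations to a classical integrator [7]. Kersting, Sullivan and Hennig [8] prove local error $O(h^{q+1})$ for Gaussian ODE filters, given accurate initial values of the first $q$ derivatives. The rates in [9] are for a maximum a posteriori estimate, which solves a nonlinear optimization problem. Quadrature rules of high degree do arise as GP posterior means [10], but in quadrature the data do not depend on earlier estimates.

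Two obstacles appear at order five. First, the number of stages $s$ must now exceed the order [11]. Second, regression fixes all $s(s+1)/2$ coefficients of the method from only $s-1$ evaluation times, while the number of order conditions grows exponentially with the order.

We show that the evaluation times nevertheless suffice. Theorems 1 and 2 give the following classification.

| Number of integrations $q$ | $1$ | $2$ | each $q\ge3$ |
|---|---|---|---|
| Attainable RK orders | $p\le2$ | $p\le4$ | all $p$ |

In particular, the prior used in [4] for order three already supports every order. Theorem 3 reaches order $p$ while keeping the relation $s=q$ of [4], with $s=e^{O(p)}$. These are existence results, and we make no claim that the methods are efficient.

## 2 Background

**Runge-Kutta methods.** Consider the IVP $\dot x=f(x,t)$, $x(t_0)=x_0$. An explicit RK method with *nodes* $c_i=\sum_{j<i}w_{ij}$ computes

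$$
\hat x_i=x_0+h\sum_{j<i}w_{ij}y_j,\qquad y_i=f(\hat x_i,t_0+hc_i),\qquad \hat x(t_0+h)=x_0+h\sum_{i=1}^s b_iy_i .
$$

It has *order* $p$ if $\hat x(t_0+h)-x(t_0+h)=O(h^{p+1})$ for every smooth $f$, in every dimension.

Butcher's order conditions [11, §II.2] can be expressed through a single test problem. Index the coordinates of $\mathbb R^N$ by the rooted trees $\theta$ with $|\theta|\le p$ vertices. If removing the root of $\theta$ leaves the trees $\theta_1,\dots,\theta_k$, put $F_\theta(x)=x_{\theta_1}\cdots x_{\theta_k}$, where the empty product is $1$. The solution of

$$
\dot\xi=F(\xi),\qquad \xi(0)=0 \tag{1}
$$

has components $\xi_\theta(t)=t^{|\theta|}/\theta!$, where $\theta!$ is the tree factorial. One RK step of length $h=1$ on (1) returns the elementary weights of the method. Hence *a method has order $p$ if and only if this step returns $\xi(1)$*.

Let $\pi_k$ be the projection on the coordinates with $|\theta|\le k$, so that $\pi_0=0$ and $\pi_p=I$. Then

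$$
\pi_kF(x)\ \text{ depends only on }\ \pi_{k-1}x . \tag{2}
$$

When a method is applied to (1), we call $e_i=y_i-\dot\xi(c_i)$ the *defect* of stage $i$. The error of the step is

$$
\hat x(1)-\xi(1)=\sum_i b_ie_i+\Big(\sum_i b_i\dot\xi(c_i)-\int_0^1\dot\xi\Big). \tag{3}
$$

**The regression model.** Each coordinate of $x$ receives an independent $q$-times integrated Wiener prior with scale $\sigma^2$, started at time $t_0-\tau$. As in [4], we let $\tau\to\infty$. Rescaling time changes only $\sigma$ and $\tau$, so we take $t_0=0$ and $h=1$. Unmarked integrals, the Sobolev space $H^q$ and the $L^2$ norm $\|\cdot\|$ refer to $[0,1]$.

Let $c_1,\dots,c_i\in[0,1]$ be distinct, and let $y_1,\dots,y_i$ be data at these nodes. For $i\le q$, let $S_iy$ be the interpolating polynomial of degree less than $i$. For $i\ge q$, let $S_iy$ be the *natural spline*, the interpolant $g\in H^q$ that minimizes $\|g^{(q)}\|$. The two definitions agree at $i=q$, and $S_iy$ depends continuously on the nodes. Minimality gives

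$$
\int (S_iy)^{(q)}g^{(q)}=0\quad\text{for all }g\in H^q\text{ vanishing at }c_1,\dots,c_i. \tag{4}
$$

The next lemma is a form of the classical correspondence between diffuse priors and splines [12]. Supplement A gives a proof that includes the case $i<q$.

**Lemma 1.** *Given $x(0)=x_0$ and $\dot x(c_j)=y_j$ for $j\le i$, the posterior mean converges, as $\tau\to\infty$, to $\mu_i(t)=x_0+\int_0^tS_iy$. For $i\ge q$, the posterior covariance has a finite limit.*

**Quadrature errors.** Suppose that $K\in C^{2q-2}(\mathbb R)$ vanishes outside $(0,1)$, and that $K^{(2q)}=\mathbf 1_{[0,1]}-\sum_i\beta_i\delta_{u_i}$ as a distribution. Integration by parts gives Peano's formula

$$
\int g-\sum_i\beta_ig(u_i)=(-1)^q\int K^{(q)}g^{(q)}=\int Kg^{(2q)} . \tag{5}
$$

The first equality holds for $g\in H^q$, and the second for $g\in C^{2q}$.

## 3 Results

We first fix the class of solvers and prove the two order barriers. We then give two independent constructions of arbitrary order.

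### 3.1 Design choices

**Prior and likelihood.** We use the model of Lemma 1 without modification. There is no observation noise, and no observation is discarded.

**Evaluation points.** The nodes are distinct points of $[0,1]$, with $c_1=0$. As in [4], they need not be increasing. Every gradient is evaluated at the current posterior mean, $\hat x_i=\mu_{i-1}(c_i)$, where $\mu_0=x_0$.

**Number of stages.** We require $s\ge q$, so that the output is a proper GP.

We call the resulting solver a *GMRK($q$) method*. Write $S_iy=\sum_{j\le i}y_j\ell_{ij}$. The posterior mean at the end of the step is then exactly the output of the RK method with

$$
w_{ij}=\int_0^{c_i}\ell_{i-1,j},\qquad b_j=\int_0^1\ell_{sj}. \tag{6}
$$

Since $S_i$ reproduces constants, $\sum_jw_{ij}=c_i$. The $b_j$ are the weights of Sard's best quadrature rule [13]. They are the only weights at these nodes that integrate all natural splines exactly.

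### 3.2 Order barriers for the once- and twice-integrated Wiener process

**Theorem 1.** *No GMRK(1) method has order three, and no GMRK(2) method has order five.*

*Proof.* Suppose a GMRK($q$) method has order $2q+1$. Applying it to $\dot x=t^k$ shows that its quadrature rule is exact up to degree $2q$. Therefore

$$
K(t)=\frac1{(2q-1)!}\Big(\int_0^1(t-u)_+^{2q-1}\,du-\sum_ib_i(t-c_i)_+^{2q-1}\Big)
$$

vanishes outside $(0,1)$, and (5) holds with weights $b_i$ and nodes $c_i$.

Let $P$ be the natural spline that interpolates $K$ at the nodes. The rule is exact for $P$, so $\int K^{(q)}P^{(q)}=0$. Combining this with (4) for $g=K-P$ gives $P^{(q)}=0$. Thus $P$ is a polynomial of degree less than $q$, and $P(0)=K(0)=0$.

Taking $g=t^{2q}$ in (5) gives $\int K=0$. Taking $g=K-P$ then gives

$$
\int P=(-1)^{q+1}\|K^{(q)}\|^2\ne0 .
$$

For $q=1$ we have $P=0$, a contradiction. For $q=2$ we get $P(t)=at$ with $a<0$. Let $c>0$ be the largest node. On $[c,1]$ we have $K(t)=(1-t)^4/24$. Hence $0\le K(c)=P(c)=ac<0$, again a contradiction. ∎

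For $q=1$, the nodes $(0,1)$ give Heun's method, so order two is attained. Theorem 2 will show that order four is attained for $q=2$.

### 3.3 Prescribing the final weights

The weights (6) depend on all nodes at once. To control them, we construct the error kernel first and read off the nodes from it. Let $q\ge2$.

A *nodal monospline* with nodes $u_0<\dots<u_k$ is a function $M\in C^{2q-2}[u_0,u_k]$ that vanishes at every node and is a polynomial with $M^{(2q)}=1$ between consecutive nodes. Its *jet* at a point is $(M',\dots,M^{(2q-2)})$. Its *weights* are

$$
\beta_i=M^{(2q-1)}(u_i-)-M^{(2q-1)}(u_i+),
$$

where $M^{(2q-1)}$ is taken to be zero outside $[u_0,u_k]$. The class is invariant under the rescaling $M\mapsto\eta^{2q}M((\cdot-a)/\eta)$. Nodal monosplines on adjacent intervals can be joined if their jets agree at the common endpoint.

**Lemma 2.** *Let $M$ be a nodal monospline on $[0,1]$ with at least $q$ nodes. Suppose its jets at $0$ and $1$ equal those of a polynomial $P$ of degree less than $q$ with $P(0)=P(1)=0$. Then the GMRK($q$) weights $b_i$ at these nodes are the weights of $M$. Their quadrature error on $g\in C^{2q}$ is $\int(M-P)g^{(2q)}$.*

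*Proof.* Formula (5) applies to $K=M-P$, extended by zero, with the weights of $M$. We have $K^{(q)}=M^{(q)}$, and $M$ vanishes at the nodes. By (4), the error is zero for every natural spline. ∎

We will assemble $M$ from small copies of one block, which is constructed in Supplement B.

**Lemma 3.** *For all $(\alpha,\alpha')$ in some compact neighbourhood of $0\in\mathbb R^{2q-2}\times\mathbb R^{2q-2}$, there is a nodal monospline $B_{\alpha,\alpha'}$ on $[0,1]$ with jet $\alpha$ at $0$ and jet $\alpha'$ at $1$. Its number of nodes is constant. Its nodes and polynomial pieces depend continuously on $(\alpha,\alpha')$.*

Taking $K=g=B_{0,0}$ in (5) shows that

$$
\kappa:=\int B_{0,0}=(-1)^q\|B_{0,0}^{(q)}\|^2\ne0 .
$$

For the intermediate weights $w_{ij}$ we only need an upper bound, which is proved in Supplement C.

**Lemma 4.** *Suppose the nodes $c_1,\dots,c_i$ cut $[0,1]$ into intervals of length at most $\eta\le1/(q+2)$, and are at least $\eta/\Gamma$ apart, where $\Gamma\ge1$. Then, with $C$ depending only on $q$,*

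$$
\int|\ell_{ij}|\le C\Gamma^q\eta,\qquad \int|g-S_ig|\le C\eta^q\|g^{(q)}\|\quad(g\in H^q).
$$

### 3.4 Gauss-Markov methods of every order from one prior

**Theorem 2.** *For every $q\ge3$ and every $p$, there is a GMRK($q$) method of order $p$. There is also a GMRK(2) method of order four.*

The method has three groups of stages. The first produces defects that span every defect which can occur later. The second is a fine mesh that makes the quadrature term in (3) vanish. The third revisits some early nodes at a very small distance. This makes the weights of the early defects adjustable, and we use them to cancel the other term in (3).

*Proof.* Fix $q\ge2$ and $p\ge2$, with $p=4$ if $q=2$. All defects refer to problem (1).

**Step 1: the early nodes.** Among all finite sequences of distinct nodes in $[0,1]$ that start with $0$, choose $c_1,\dots,c_{s_0}$ so that the span of its defects has the largest possible dimension $d\le N$. We may assume $s_0\ge q$. Defects depend continuously on the nodes, and linear independence survives small perturbations. So we may also assume that none of these nodes equals $1$.

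Let $U=\operatorname{span}(e_1,\dots,e_{s_0})$. By maximality, every defect of every continuation of this sequence lies in $U$. Choose a basis $e_{j_1},\dots,e_{j_d}$ of $U$ and put $z_l=c_{j_l}$. Since $e_1=0$, each $z_l$ lies in $(0,1)$.

**Step 2: a mesh density.** Put $r=\max(p-2q,0)$. Let $P_0(t)=t(1-t)$ if $r>0$, and $P_0=0$ if $r=0$. The case $r>0$ occurs only for $q\ge3$, so $P_0$ always has degree less than $q$.

We need a partition of $[0,1]$ into cells $J_\nu$ whose endpoints include the early nodes. We also need step functions $\varphi^v$ on this partition, affine in $v=(v_0,\dots,v_{r-1})\in\mathbb R^r$, such that $\varphi^0>0$ and

$$
\int(\varphi^v-P_0)\,t^k\,dt=v_k\qquad(0\le k<r). \tag{7}
$$

For $r=0$, take $\varphi^0=1$. For $r>0$, fix $r$ disjoint intervals in $[\frac14,\frac34]$. A nonzero polynomial of degree less than $r$ cannot have zero integral on all of them. So combinations of their indicator functions realize any prescribed first $r$ moments.

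Now take a fine partition in which these intervals are unions of cells. The cell averages of $P_0$ are positive, and are at least $3/16$ on these intervals. Their moments tend to those of $P_0$ as the partition is refined. The indicator functions therefore correct the remaining moment error without destroying positivity. This gives $\varphi^0$, and the same indicators give $\varphi^v$.

Let $\varphi^v_\nu$ be the value on $J_\nu$. The function $\psi(\lambda)=\lambda^{2q+1}+(1-\lambda)^{2q+1}$ is strictly decreasing on $[0,\frac12]$. Choose $\gamma_\nu>0$ so that $\lambda_\nu=\frac14$ solves

$$
(|J_\nu|/\gamma_\nu)^{2q}\,\psi(\lambda_\nu)=\varphi^v_\nu \tag{8}
$$

at $v=0$. For some $\delta\in(0,1]$, equation (8) has a continuous solution $\lambda_\nu(v)\in[\frac18,\frac38]$ for $|v|\le\delta$.

Our parameters are $(v,\omega)$ in the closed ball $\mathcal B$ of radius $\delta$ in $\mathbb R^r\times\mathbb R^d$. Let $n$ be a large integer, and put

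$$
R=(\log n)^{p+2},\qquad \varepsilon=\frac1{nR^2}.
$$

All constants below are independent of $n$ and $(v,\omega)$. All limits are for $n\to\infty$ and are uniform on $\mathcal B$.

**Step 3: the monospline.** Divide $J_\nu$ into $\lceil\gamma_\nu n\rceil$ equal parts. Split each part into two *tiles* in the ratio $\lambda_\nu(v):1-\lambda_\nu(v)$. From the tile immediately to the right of each $z_l$, remove the short interval $[z_l,z_l+\varepsilon]$. All tiles have length comparable to $1/n$.

On the short interval, define

$$
M(z_l+t)=\frac{t^{2q}}{(2q)!}-\frac{R\omega_l}{n}\,\frac{t^{2q-1}}{(2q-1)!}+\rho_lt,\qquad 0\le t\le\varepsilon,
$$

where $\rho_l$ is determined by $M(z_l+\varepsilon)=0$. Then $\rho_l=O(R\varepsilon^{2q-2}/n)$. On this interval,

$$
|M^{(j)}|\le C\,\frac Rn\,\varepsilon^{2q-1-j}\le\frac CR\,n^{j-2q}\qquad(0\le j\le2q-2).
$$

Next, prescribe a jet at every tile endpoint:

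- at $z_l$ and $z_l+\varepsilon$, the jet of the polynomial just defined;
- at $0$ and $1$, the jet of $P=\kappa n^{-2q}P_0$;
- at all other endpoints, zero.

Rescaling a tile to unit length multiplies the $j$-th entry of a jet by $O(n^{2q-j})$. All rescaled jets therefore tend to zero. For large $n$, Lemma 3 supplies a rescaled block with the prescribed jets on each tile.

Joining the pieces gives a nodal monospline $M$ on $[0,1]$. Its nodes depend continuously on $(v,\omega)$, and their number does not depend on $(v,\omega)$. We call the nodes $z_l+\varepsilon$ *twins*, and all other nodes *regular*. The early nodes are regular.

On the tiles, $M^{(2q-1)}=O(1/n)$. By Lemma 2, the final weights are

$$
b_i=\begin{cases}R\omega_l/n+O(1/n)&\text{at }z_l,\\ O(R/n)&\text{at a twin},\\ O(1/n)&\text{at every other node}.\end{cases} \tag{9}
$$

We have $M=O(n^{-2q})$ everywhere, and all but at most $2d+2$ tiles carry a copy of $B_{0,0}$. Consider a part of $J_\nu$ that consists of two such tiles. By (8), the average of $\kappa^{-1}n^{2q}M$ over it is $\varphi_\nu^v+O(1/n)$. With (7), this gives

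$$
\kappa^{-1}n^{2q}\int(M-P)\,t^k\,dt=v_k+o(1)\qquad(0\le k<r). \tag{10}
$$

**Step 4: the order of evaluation.** Rank the regular nodes from left to right. Consecutive gaps are comparable to $1/n$, and the ranks of the early nodes do not depend on $(v,\omega)$.

Evaluate the early nodes first, in their original order. Then repeatedly take the unused rank farthest from all ranks used so far, choosing the smallest in case of a tie. Evaluate the $d$ twins last. This schedule does not depend on $(v,\omega)$, so all defects are continuous on $\mathcal B$.

For a regular stage $i>s_0$, let $D_i\ge1$ be the distance of its rank from the earlier ranks. The sequence $D_i$ is nonincreasing, and every rank lies within $D_i$ of one of the first $i$. The early ranks are separated by a fixed multiple of $n$, and $D_i=O(n)$. So the first $i$ ranks are separated by a fixed multiple of $D_i$.

It follows that the smallest and largest gaps of the first $i$ nodes are both comparable to $D_i/n$. Counting gaps shows that $D_i/n$ is comparable to $1/i$. Lemma 4 now gives, at every regular stage,

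$$
|\pi_k(\hat x_i-\xi(c_i))|\le\frac Ci\Big(1+\sum_{j<i}|\pi_ke_j|\Big)\qquad(0\le k\le p). \tag{11}
$$

The lemma applies once $i$ exceeds a fixed constant. For smaller $i$, the nodes range over a compact set of configurations of distinct points, and (11) follows by continuity.

**Step 5: the defects.** We claim that at regular stages

$$
|\pi_ke_i|\le C(1+\log i)^k/i .
$$

This is trivial for $k=0$. If it holds for some $k<p$, then (11) bounds $|\pi_k(\hat x_i-\xi(c_i))|$ by $C(1+\log i)^{k+1}/i$, which is bounded in $i$. Now $e_i=F(\hat x_i)-F(\xi(c_i))$. Property (2) and the local Lipschitz continuity of $F$ give the claim for $k+1$. Taking $k=p$, we obtain

$$
\sum_{i\ \mathrm{regular}}|e_i|=O\big((\log n)^{p+1}\big)=o(R). \tag{12}
$$

At a twin stage, Lemma 4 applies with $\eta=O(1/n)$ and $\Gamma=O(R^2)$. Hence

$$
|\hat x_i-\xi(c_i)|\le\frac{CR^{2q}}n\Big(1+\sum_{j<i}|e_j|\Big).
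$$

By (12) and induction over the $d$ twins, each twin has defect $O(R^{2q+1}/n)=o(1)$. Together with (9) and (12), this yields

$$
\frac nR\sum_ib_ie_i=\sum_{l=1}^d\omega_le_{j_l}+o(1). \tag{13}
$$

**Step 6: exact cancellation.** By Step 1, the left side of (13) lies in $U$. Define $\Phi_n:\mathcal B\to\mathbb R^r\times\mathbb R^d$ as follows. Its first $r$ components are the left sides of (10). Its last $d$ components are the coordinates of the left side of (13) in the basis $(e_{j_l})$.

The map $\Phi_n$ is continuous and converges uniformly to the identity. For large $n$, $\mathrm{id}-\Phi_n$ therefore maps $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, which is a zero of $\Phi_n$.

At this zero, $\sum_ib_ie_i=0$, and $M-P$ is orthogonal to all polynomials of degree less than $r$. By Lemma 2, the quadrature rule is exact for all polynomials of degree less than $p$, and so for $\dot\xi$. Both terms in (3) vanish, and the method has order $p$. ∎

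The integer $n$ is fixed at the end of the proof. The resulting nodes depend only on $p$ and $q$, and the same nodes serve for every IVP and every step size.

### 3.5 Gauss-Markov methods with as many stages as integrations

Step 1 above gives no bound on the number of stages. We obtain one in the setting $s=q$ of [4], where all the $S_i$ are polynomial interpolants. The construction uses the multiple orthogonal polynomials of Angelesco (see [14]). It also uses the idea, familiar from defect correction [15], of applying a second method to the error equation of a first approximation.

**Theorem 3.** *Let $p\ge2$ and $m=(p-1)N$, where $N\le4^p$ is the number of rooted trees with at most $p$ vertices. For every $q\ge m^2+3m+1$, there is a GMRK($q$) method of order $p$ with exactly $q$ stages.*

*Proof.* Put $z_l=l/(m+1)$ and $L=q-2m-1\ge m(m+1)$. The nodes are, in order of evaluation,

$$
0,\ z_1,\dots,z_m,\qquad\text{the $L$ zeros of a polynomial }T,\qquad \zeta_1,\dots,\zeta_m,
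$$

where $\zeta_l=z_l+\varepsilon$. Write $n=q-m$ and $\zeta_{m+1}=1$.

**Step 1: prescribing the last $m$ stages.** Let $\Omega(t)=t\prod_{l=1}^m(t-z_l)$. Let $A=(a_{lk})_{1\le k<l\le m+1}$ be any real array. We seek a monic $T$ of degree $L$ such that

$$
\int_0^{\zeta_l}\Omega Tg=\sum_{k<l}a_{lk}\,(\Omega Tg)(\zeta_k)\qquad(1\le l\le m+1,\ \deg g<m), \tag{14}
$$

and $\int_0^{z_1}\Omega(t)T(t)t^j\,dt=0$ for $m\le j<L-m^2$. These are $L$ linear equations for $L$ coefficients.

At $\varepsilon=0$, the right side of (14) vanishes for every $A$. The points $z_l$ cut $(0,1)$ into $m+1$ open intervals, on each of which $\Omega$ has one sign. The equations say that $\Omega T$ is orthogonal to all polynomials of degree less than $L-m^2$ on the first interval, and of degree less than $m$ on each of the others.

A nonzero polynomial $T$ with these properties changes sign at least $L-m^2$ times in the first interval and $m$ times in each other interval. So its degree is at least $L$, and the linear system is nonsingular. Its solution has $L$ simple zeros in $(0,1)\setminus\{z_1,\dots,z_m\}$.

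For any $A_0$, therefore, $T$ and its zeros depend smoothly on $(\varepsilon,A)$ near $(0,A_0)$. We list the zeros in increasing order. Then $\mu_n$ also depends smoothly on $(\varepsilon,A)$, and at $\varepsilon=0$ it is independent of $A$. For small $\varepsilon>0$, all $q$ nodes are distinct and lie in $[0,1)$.

The polynomial $\dot\mu_{n+l-1}-\dot\mu_n$ vanishes at the first $n$ nodes. It thus has the form $\Omega Tg$ with $\deg g<m$. At $\zeta_k$, for $k<l$, it takes the value $r_k:=y_{n+k}-\dot\mu_n(\zeta_k)$. Apply (14) to it, and put $G(t,v)=F(\mu_n(t)+v)-\dot\mu_n(t)$. We obtain

$$
r_l=G\Big(\zeta_l,\sum_{k<l}a_{lk}r_k\Big)\quad(l\le m),\qquad \mu_q(1)=\mu_n(1)+\sum_{k\le m}a_{m+1,k}\,r_k. \tag{15}
$$

These formulas extend smoothly through $\varepsilon=0$.

**Step 2: a space containing all errors.** Put $\Delta(t,u)=F(\xi(t)+u)-F(\xi(t))$. This is a polynomial of degree at most $p-2$ in $t$. Let $U$ be the smallest subspace that contains $e_2,\dots,e_p$ and satisfies $\Delta(t,U)\subset U$ for all $t$. Let $U'$ be the span of all $\Delta(t,u)$ with $u\in U$. Minimality gives

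$$
U=\operatorname{span}(e_2,\dots,e_p)+U'.
$$

The coordinate of the one-vertex tree vanishes on $U$, so $\dim U\le N-1$.

For $i\ge p$, the operator $S_i$ reproduces $\dot\xi$, so $\dot\mu_i-\dot\xi=S_ie$. Also $e_1=0$ and $e_{i+1}=\Delta(c_{i+1},(\mu_i-\xi)(c_{i+1}))$. By induction, all defects lie in $U$, and the polynomial $E=\mu_n-\xi$ takes values in $U$. Consequently,

$$
G(t,v)=\Delta(t,E(t)+v)-\dot E(t) \tag{16}
$$

lies in $U$ whenever $v$ does.

**Step 3: making the $r_l$ span $U$.** Set $\varepsilon=0$. Choosing row $l\le m$ of $A$ amounts to choosing $v\in V_{l-1}:=\operatorname{span}(r_1,\dots,r_{l-1})$ and setting $r_l=G(z_l,v)$.

For $l\le p-1$, take $v=0$. Since $\dot E(z_l)=e_{l+1}$, equation (16) gives $r_l+e_{l+1}\in U'$. Hence $V_{p-1}+U'=U$.

Split the remaining $z_l$ into $N-1$ consecutive groups of $p-1$ points. Let $V$ be the span obtained before a given group, and suppose $V\ne U$. We claim that $G(z,v)\notin V$ for some $z$ in the group and some $v\in V$.

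Suppose not. We show by induction that $\pi_kV=\pi_kU$ for all $k$, the case $k=0$ being trivial. Let $u\in U$, and let $z$ be in the group. By the induction hypothesis, there are $v,v'\in V$ with

$$
\pi_{k-1}(E(z)+v)=\pi_{k-1}u,\qquad \pi_{k-1}(E(z)+v')=0 .
$$

By (2) and (16),

$$
\pi_k\Delta(z,u)=\pi_k\big(G(z,v)-G(z,v')\big)\in\pi_kV .
$$

This holds at $p-1$ distinct points $z$. By the degree bound, $\pi_k\Delta(t,u)\in\pi_kV$ for all $t$. Thus $\pi_kU'\subset\pi_kV$, and $V+U'=U$ completes the induction. The case $k=p$ contradicts $V\ne U$, which proves the claim.

Use this pair $(z,v)$, and take $v=0$ at the other points of the group. Each group then raises the dimension until $U$ is reached. Since $\dim U\le N-1$, we get $V_m=U$.

**Step 4: the last row.** Fix these first $m$ rows of $A$, and write $a\in\mathbb R^m$ for the last row. Let

$$
\Psi(\varepsilon,a)=E(1)+\sum_ka_kr_k,
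$$

with $r_k$ given by (15). This map is smooth near each point $(0,a)$ and takes values in $U$. By Step 3, $\Psi(0,\cdot)$ is an affine map onto $U$. So it has a zero at which its derivative is surjective.

The implicit function theorem gives $a(\varepsilon)$ with $\Psi(\varepsilon,a(\varepsilon))=0$ for all small $\varepsilon>0$. By (15), $\mu_q(1)=\xi(1)$, and the method has order $p$. ∎

### 3.6 The posterior variance

In both constructions, the posterior variance of each coordinate at the end of the step is

$$
\sigma^2h^{2q+1}\int_0^1\Big(\frac{(1-u)^q}{q!}-\sum_ib_i\frac{(c_i-u)_+^{q-1}}{(q-1)!}\Big)^2du \tag{17}
$$

(Supplement A). It is finite. It is also positive, because the function in parentheses is piecewise polynomial of exact degree $q$. The mean does not depend on $\sigma^2$, so the scale remains free for calibration.

**Some observations.** Restarting the method at each step gives an ordinary RK integrator, and hence global order $p$ [11]. For fixed $\sigma$, the standard deviation in (17) is of size $h^{q+1/2}$, whereas the local error is $O(h^{p+1})$. The smoothness of the prior thus fixes the rate at which the error bar shrinks. For $q\ge3$, it places no limit on the order of the mean.

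The threshold at $q=3$ comes from the polynomial $P$. Quadrature order above $2q$ requires $P\ne0$, with degree less than $q$ and $P(0)=0$. For $q=2$, the remaining candidates $at$ have the wrong sign at the largest node. For $q\ge3$, multiples of $t(1-t)$ become available.

## 4 Conclusions

The GP interpretation of Runge-Kutta methods extends to all orders, with the priors of [4] and with every evaluation at the posterior mean. For nodes inside the step, three integrations of the Wiener process are necessary and sufficient for this.

Our constructions use many stages and nearly coincident nodes, so the least number of stages needed for a given order remains of interest, starting with order five. They also evaluate the nodes out of temporal order. We do not know whether every order can be reached with increasing nodes, that is, by a single forward pass of a Kalman filter.

## References

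[1] J. Skilling. Bayesian solution of ordinary differential equations. *Maximum Entropy and Bayesian Methods*, Seattle, 1991.

[2] P. Hennig and S. Hauberg. Probabilistic solutions to differential equations and their application to Riemannian statistics. *AISTATS*, 2014.

[3] O. Chkrebtii, D. Campbell, B. Calderhead and M. Girolami. Bayesian solution uncertainty quantification for differential equations. *Bayesian Anal.* 11, 2016.

[4] M. Schober, D. Duvenaud and P. Hennig. Probabilistic ODE solvers with Runge-Kutta means. *NIPS*, 2014. arXiv:1406.2582.

[5] M. Schober, S. Särkkä and P. Hennig. A probabilistic model for the numerical solution of initial value problems. *Stat. Comput.* 29, 2019. arXiv:1610.05261.

[6] O. Teymur, K. Zygalakis and B. Calderhead. Probabilistic linear multistep methods. *NIPS*, 2016.

[7] P. Conrad, M. Girolami, S. Särkkä, A. Stuart and K. Zygalakis. Statistical analysis of differential equations: introducing probability measures on numerical solutions. *Stat. Comput.* 27, 2017.

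[8] H. Kersting, T. J. Sullivan and P. Hennig. Convergence rates of Gaussian ODE filters. *Stat. Comput.* 30, 2020. arXiv:1807.09737.

[9] F. Tronarp, S. Särkkä and P. Hennig. Bayesian ODE solvers: the maximum a posteriori estimate. *Stat. Comput.* 31, 2021.

[10] T. Karvonen and S. Särkkä. Classical quadrature rules via Gaussian processes. *IEEE MLSP*, 2017.

[11] E. Hairer, S. P. Nørsett and G. Wanner. *Solving Ordinary Differential Equations I*. 2nd ed., Springer, 1993.

[12] G. Wahba. Improper priors, spline smoothing and the problem of guarding against model errors in regression. *J. R. Stat. Soc. B* 40, 1978.

[13] I. J. Schoenberg. Spline interpolation and best quadrature formulae. *Bull. Amer. Math. Soc.* 70, 1964.

[14] E. M. Nikishin and V. N. Sorokin. *Rational Approximations and Orthogonality*. AMS, 1991.

[15] H. J. Stetter. The defect correction principle and discretization methods. *Numer. Math.* 29, 1978.

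[16] I. J. Schoenberg. Spline functions, convex curves and mechanical quadrature. *Bull. Amer. Math. Soc.* 64, 1958.

[17] S. Karlin and L. Schumaker. The fundamental theorem of algebra for Tchebycheffian monosplines. *J. Analyse Math.* 20, 1967.

[18] C. de Boor. *A Practical Guide to Splines*. Revised ed., Springer, 2001.

[19] T. Hangelbroek, F. J. Narcowich and J. D. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42, 2010.

---

# Supplementary Material

## A The diffuse limit

*Proof of Lemma 1.* Take $\sigma=1$. On $t\ge0$, the prior process is

$$
X(t)=\sum_{k=0}^qX^{(k)}(0)\frac{t^k}{k!}+Z(t),\qquad Z(t)=\int_0^t\frac{(t-u)^q}{q!}\,dW(u),
$$

and the two terms are independent. The vector with entries $\tau^{k-q-1/2}X^{(k)}(0)$ has a nondegenerate Gaussian law that does not depend on $\tau$. Its lower triangular Cholesky factor gives

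$$
X=\sum_{j=0}^q\lambda_j\eta_j\phi_j+Z .
$$

Here the $\eta_j$ are independent standard normal variables, and $\lambda_j$ is a positive constant times $\tau^{q-j+1/2}$. The polynomials $\phi_j$ satisfy $\phi_j(t)=t^j+O(1/\tau)$ coefficientwise.

Let $i\le q$ and $HX=(X(0),\dot X(c_1),\dots,\dot X(c_i))$. The map $H$ is bijective on polynomials of degree at most $i$. For large $\tau$, it is therefore bijective on $\operatorname{span}(\phi_0,\dots,\phi_i)$. Its inverse $\Pi_\tau$ on that span converges to polynomial interpolation $\Pi$.

Put $Y=\sum_{j>i}\lambda_j\eta_j\phi_j+Z$ and $Q=X-\Pi_\tau HX=Y-\Pi_\tau HY$. Then

$$
\mathbb E[X\mid HX]=\Pi_\tau HX+\operatorname{Cov}(Q,HY)\operatorname{Cov}(HX)^{-1}HX .
$$

The terms with $j\le i$ give $\operatorname{Cov}(HX)\succeq c\,\tau^{2(q-i)+1}I$ for some $c>0$. On the other hand, $\operatorname{Cov}(Q,HY)=O(\tau^{2(q-i)-1}+1)$. The coefficient of the correction is thus $O(1/\tau)$, which proves the claim about the mean for $i\le q$.

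For $i=q$ we have $Y=Z$. The same bounds show that the posterior covariance converges to that of $Q_\infty=Z-\Pi HZ$.

The derivative $\dot Q_\infty$ is $\dot Z$ minus its polynomial interpolant at $c_1,\dots,c_q$. Its reproducing kernel Hilbert space consists of the $g\in H^q$ that vanish at these nodes, with norm $\|g^{(q)}\|$. Evaluations at further distinct nodes are linearly independent on this space. Their covariance matrix is therefore nonsingular, and conditioning on them commutes with the limit $\tau\to\infty$.

The conditional mean of a centred GP is the interpolant of least norm in its reproducing kernel Hilbert space. Adding back the polynomial part gives the natural spline. Further conditioning does not increase variances, so the covariance remains finite. ∎

The posterior residual at $t=1$ is $Q_\infty(1)-\sum_ib_i\dot Q_\infty(c_i)$. The rule integrates polynomials of degree less than $q$ exactly, so this equals $Z(1)-\sum_ib_i\dot Z(c_i)$. The Itô isometry and rescaling give (17).

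## B Construction of the block

Let $q\ge2$. A *monospline* with knots $u_1<\dots<u_k$ is a function

$$
M(t)=\frac{t^{2q}}{(2q)!}+(\text{polynomial of degree}<2q)-\sum_{i=1}^k\beta_i\frac{(t-u_i)_+^{2q-1}}{(2q-1)!}.
$$

We count zeros with multiplicities up to $2q-1$. This involves only continuous derivatives of $M$. We use two classical results.

**Fundamental theorem of algebra for monosplines** [16, 17]. *Given $2q+2k$ real points, each repeated at most $2q-1$ times, there is exactly one monospline with at most $k$ knots that has these zeros.*

**Curry–Schoenberg and Schoenberg–Whitney theorems** [18]. *The compactly supported splines of degree $2q-1$ with knot sequence $t_1\le\dots\le t_{k+2q}$ are spanned by the $k$ associated B-splines. If such a spline vanishes at points $x_1<\dots<x_k$ with $t_i<x_i<t_{i+2q}$, then it is zero.* We need this only for simple and double knots.

*Proof of Lemma 3.*

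**Counting zeros.** Let $M$ have $k$ knots in $(0,1)$. On $[0,1]$, the function $M^{(2q-2)}$ is continuous and consists of $k+1$ convex parabolic arcs. It has at most $2k+2$ distinct zeros there. By Rolle's theorem,

$$
M\text{ has at most }2q+2k\text{ zeros in }[0,1]. \tag{18}
$$

If equality holds, every closed arc contains two distinct roots of its parabola. Then $M^{(2q-1)}$, which has slope one, runs from a negative to a positive value on every arc. In particular, $|M^{(2q-1)}|\le1$ on $[0,1]$, and $M^{(2q-1)}(0+)<0<M^{(2q-1)}(1-)$.

**A nodal monospline with zero end jets.** Put $k=2q-2$. For $0<x_1\le\dots\le x_k<1$, prescribe these $k$ zeros, together with zeros of multiplicity $2q-1$ at $0$ and at $1$. This makes $2q+2k$ zeros in total. Let $M_x$ be the monospline given by the fundamental theorem. By (18), it has exactly $k$ distinct knots $u_1(x)<\dots<u_k(x)$, all in $(0,1)$. With $u_0=0$, it can be written on $[0,1]$ as

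$$
M_x(t)=\frac{t^{2q}}{(2q)!}-\sum_{i=0}^k\beta_i\frac{(t-u_i)_+^{2q-1}}{(2q-1)!},\qquad 0<\beta_i\le2 .
$$

Every sequence of such functions has a subsequence along which the $\beta_i$ and $u_i$ converge. The functions then converge in $C^{2q-2}[0,1]$ to a monospline. The endpoint zeros persist. By Rolle's theorem, so do the zeros with limits in $(0,1)$, with their multiplicities. Together with uniqueness, this shows that $x\mapsto u(x)$ is continuous.

For $0<\delta<\frac12$, project each $u_i(x)$ onto $[\delta,1-\delta]$. This defines a continuous self-map of the simplex $\delta\le x_1\le\dots\le x_k\le1-\delta$. At a Brouwer fixed point, $|x_i-u_i(x)|\le\delta$ for all $i$.

Let $\delta\to0$ along a subsequence as above, and call the limit $M_*$. Each $x_i$ has the same limit as $u_i$. Suppose $j$ of these $k$ limits lie in $(0,1)$. Then $M_*$ has at most $j$ interior knots and at least $j+4q-2$ zeros in $[0,1]$. By (18),

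$$
j+4q-2\le2q+2j .
$$

Hence $j=k$. Using (18) again, the $k$ knots are distinct, and equality holds in (18). So $M_*$ vanishes at its knots. It is a nodal monospline on $[0,1]$ with zero end jets and positive weights at both endpoints.

**Varying the end jets.** Join $2q-1$ copies of $M_*$ and rescale to $[0,1]$. Call the result $B_{0,0}$, with nodes $0=u_0<u_1<\dots<u_L<u_{L+1}=1$. At each of the $2q-2$ junctions between copies, $B_{0,0}'=0$ and the weight is positive. Consider

$$
B(t)=\sum_{j=1}^{2q-2}\alpha_j\frac{t^j}{j!}+\frac{t^{2q}}{(2q)!}-\sum_{i=0}^L\beta_i\frac{(t-u_i)_+^{2q-1}}{(2q-1)!}.
$$

The unknowns are $\beta_0,\dots,\beta_L$ and the positions of the junctions. The equations require that $B(u_i)=0$ for $1\le i\le L+1$, and that the jet at $1$ equals $\alpha'$. There are $L+2q-1$ unknowns and as many equations. They are smooth as long as the nodes keep their order.

We show that the Jacobian at $B_{0,0}$ is nonsingular. A vector $(\delta\beta,\delta u)$ in its kernel defines the variation

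$$
V(t)=-\sum_i\delta\beta_i\frac{(t-u_i)_+^{2q-1}}{(2q-1)!}+\sum_{i\ \mathrm{junction}}\beta_i\,\delta u_i\frac{(t-u_i)_+^{2q-2}}{(2q-2)!},\qquad 0\le t\le1.
$$

Since $B_{0,0}'$ vanishes at the junctions, the linearized equations say that $V(u_i)=0$ for all $i$, and that $V$ has zero jet at $1$.

Extend $V$ by zero. It is a compactly supported spline with knots $u_0,\dots,u_{L+1}$, where the junctions are counted twice. These form a sequence $t_1\le\dots\le t_{L+2q}$ with

$$
t_i\le u_{i-1}<u_i<u_{i+1}\le t_{i+2q}\qquad(1\le i\le L).
$$

By the Schoenberg–Whitney theorem, $V=0$. The truncated powers are linearly independent and the junction weights are nonzero, so $\delta\beta=0$ and $\delta u=0$. The implicit function theorem now gives $B_{\alpha,\alpha'}$. ∎

## C Bounds on the intermediate weights

The proof follows the cutoff argument for the exponential decay of Lagrange functions, which goes back to Matveev; see [19].

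*Proof of Lemma 4.* Divide $[0,1]$ into closed intervals $I_k$ of equal length $H\in[(q+2)\eta,\,2(q+2)\eta]$. Each contains at least $q+1$ nodes. If $g\in H^q$ has $q$ distinct zeros in $I_k$, then each of $g,\dots,g^{(q-1)}$ vanishes somewhere in $I_k$. Hence

$$
\|g^{(a)}\|_{L^2(I_k)}\le H^{q-a}\|g^{(q)}\|_{L^2(I_k)}\qquad(0\le a\le q). \tag{19}
$$

By (4), $\|(g-S_ig)^{(q)}\|\le\|g^{(q)}\|$ for every $g\in H^q$. Applying (19) to $g-S_ig$ and summing the squares over $k$ proves the second bound.

For the first bound, write $\ell=\ell_{ij}$ and $\mathcal E_k=\int_{I_k}(\ell^{(q)})^2$. A smooth bump of height one and radius $\eta/\Gamma$, centred at $c_j$, interpolates the same data as $\ell$. By minimality,

$$
\sum_k\mathcal E_k\le C(\eta/\Gamma)^{1-2q}.
$$

Suppose $c_j\in I_{k_0}$, and let $k>k_0$. Choose a smooth $\chi$ that is zero to the left of $I_k$, is one to its right, and satisfies $|\chi^{(a)}|\le CH^{-a}$ for $a\le q$. Then $\chi\ell$ vanishes at all nodes, so $\int\ell^{(q)}(\chi\ell)^{(q)}=0$ by (4). The function $\ell$ has at least $q$ zeros in each interval. Leibniz's rule and (19) therefore give

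$$
\sum_{k'>k}\mathcal E_{k'}=-\int_{I_k}\ell^{(q)}(\chi\ell)^{(q)}\le C\,\mathcal E_k .
$$

The tail sums thus shrink by a factor $\vartheta=C/(C+1)<1$ per interval. The same holds to the left of $I_{k_0}$, so

$$
\mathcal E_k\le C\vartheta^{|k-k_0|}(\eta/\Gamma)^{1-2q}.
$$

Finally, by the Cauchy–Schwarz inequality and (19),

$$
\int|\ell|\le\sum_kH^{q+1/2}\,\mathcal E_k^{1/2}\le C\,\Gamma^{q-1/2}\eta\le C\,\Gamma^q\eta .\qquad∎
$$
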